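\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{{#1},{#2}}\rangle}
\newcommand{\menge}[2]{\big\{{#1} \mid {#2}\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\II}{\mathbb I}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\To}{\rightrightarrows}
\newcommand{\icr}[1]{{}^{i}{#1}}
\newcommand{\icc}[1]{{}^{ic}{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{{\sffamily The intrinsic core of $\gra A-\gra(-B)$ in separable Hilbert
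space when the affine hull is not closed}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $A$ and $B$ be maximal monotone operators on a reflexive space. By results of
Z\u{a}linescu and Yao, if $\gra A-\gra(-B)$ has a closed affine hull, then its
intrinsic core is convex and can be computed from the Fitzpatrick functions. For a
separable infinite-dimensional Hilbert space, we find all the nonempty sets that occur
as this intrinsic core when the affine hull is not closed. They are exactly the
coanalytic sets that satisfy an explicit thinness condition, and they include every
nonempty compact or countable set. Each of them occurs for a pair whose difference of
Fitzpatrick domains has empty intrinsic core. So the implication asked for by
Z\u{a}linescu, and proved by Yao, is false without closedness.
\end{abstract}

\section{Introduction}

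In this note $X$ is a real, separable, infinite-dimensional Hilbert space, identified
with its dual, and $X\times X$ carries the Hilbert product norm. An operator
$A\colon X\To X$ with graph $\gra A$ is \emph{monotone} if
$\scal{a-b}{a^*-b^*}\geq0$ whenever $(a,a^*),(b,b^*)\in\gra A$. It is \emph{maximal
monotone} if its graph is maximal with this property. In that case its
\emph{Fitzpatrick function} \cite{Fitz88} is
\[
F_A(x,x^*):=\sup_{(a,a^*)\in\gra A}\big(\scal{x}{a^*}+\scal{a}{x^*}-\scal{a}{a^*}\big).
\]
The \emph{Fitzpatrick family} $\mathcal F_A$ is the set of lower semicontinuous convex
functions on $X\times X$ that majorize $\scal{\cdot}{\cdot}$ and agree with it on
$\gra A$. It contains every representative of $A$ in the sense of \cite{Yao}. We write
$\widehat F(x,x^*):=F(x,-x^*)$ and
\[
G_{A,B}:=\gra A-\gra(-B)
=\menge{(a-b,a^*+b^*)}{a^*\in Aa,\ b^*\in Bb}.
\]
The \emph{intrinsic core} $\icr D$ of a set $D$ consists of those $z$ such that, for
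each $w\in\aff(D-D)$, we have $z+tw\in D$ for all sufficiently small $t\geq0$. The
symbol $\icc D$ stands for $\icr D$ when $\aff D$ is closed, and for $\varnothing$ when
it is not. A subset of a Polish space is \emph{analytic} if it is a continuous image of
a Polish space, and \emph{coanalytic} if its complement is analytic.

The set $G_{A,B}$ enters Borwein's sufficient condition for $0\in\ran(A+B)$
\cite{Borwein}. Working in reflexive spaces, Z\u{a}linescu \cite{Zali} proved that
$\icc{G_{A,B}}$ is convex, and asked whether
\begin{equation}\label{e:impl}
\icc{[\conv G_{A,B}]}\neq\varnothing\quad\Rightarrow\quad
\icc{[\dom F_A-\dom\widehat{F_B}]}\neq\varnothing.
\end{equation}
Yao \cite{Yao} proved \eqref{e:impl}, and in fact
\begin{equation}\label{e:yao}
\icc{G_{A,B}}=\icc{[\conv G_{A,B}]}=\icc{[\dom F_A-\dom\widehat{F_B}]}.
\end{equation}
If $\aff G_{A,B}$ is not closed, all three sets in \eqref{e:yao} are empty, and we
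learn nothing about the intrinsic cores themselves. This leaves the following problem.
Does any part of these results hold with ${}^{i}$ in place of ${}^{ic}$, and which sets
can $\icr{G_{A,B}}$ be?

The related examples known to us do not decide this. The nonconvex domains of Moffat,
Moursi and Wang \cite{MMW} are finite-dimensional, so their intrinsic cores are convex.
The pathological ranges in \cite{BBWY,BMW} live in nonreflexive spaces. Also, the
problem is not only about the domain or range of one operator: these correspond to a
linear $B$, and then $\icr{G_{A,B}}$ is a union of translates of $\gra(-B)$.

Theorem~\ref{t:main} solves the problem in $X$. The nonempty sets $\icr{G_{A,B}}$ with
$\aff G_{A,B}$ not closed are exactly the nonempty coanalytic sets that are thin in the
sense of Definition~\ref{d:thin}. For each of them we can arrange, in addition, that
$\icr{[\dom F_1-\dom\widehat{F_2}]}=\varnothing$ for all $F_1\in\mathcal F_A$ and
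$F_2\in\mathcal F_B$. For instance, even for everywhere defined Lipschitz operators,
$\icr{G_{A,B}}$ can consist of two points, or fail to be Borel
(Corollary~\ref{c:ex}).

\section{Main result}

\begin{definition}[Thin set]\label{d:thin}
A set $S\subseteq X\times X$ is \emph{thin} if there are orthonormal sequences $(u_n)$
and $(v_n)$ in $X$, and positive numbers $\varepsilon_n\to0$, such that
\[
\sup_{n}\ \varepsilon_n^{-1}\big|\scal{x+x^*}{u_n}-\scal{x-x^*}{v_n}\big|<+\infty
\quad\text{for each }(x,x^*)\in S.
\]
\end{definition}

When $u_n=v_n$, the condition reads $\scal{x^*}{u_n}=O(\varepsilon_n)$.

\begin{fact}[Fitzpatrick]\label{f:fitz}
\emph{(See \cite{Fitz88}.)}
If $A$ is maximal monotone, then $F_A$ is the least member of $\mathcal F_A$, and
$F_A(x,x^*)=\scal{x}{x^*}$ only if $(x,x^*)\in\gra A$.
\end{fact}

\begin{fact}[Minty, Browder]\label{f:minty}
\emph{(See \cite[Chapters~20, 21 and~23]{BC}.)}
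If $A$ is maximal monotone, then $(a,a^*)\mapsto a+a^*$ is a homeomorphism from
$\gra A$ onto $X$, and $a-a^*$ is a nonexpansive function of $a+a^*$. A continuous
monotone map $\Phi\colon X\to X$ is maximal monotone. It is onto if
$\scal{x}{\Phi x}/\|x\|\to+\infty$ as $\|x\|\to+\infty$.
\end{fact}

\begin{fact}[Yao]\label{f:yao}
\emph{(See \cite[Theorems~2.4 and~2.8]{Yao}.)}
If $A$ and $B$ are maximal monotone, then \eqref{e:yao} holds, and $G_{A,B}$ and
$\dom F_A-\dom\widehat{F_B}$ have the same closed affine hull.
\end{fact}

\begin{fact}[Souslin, Lusin]\label{f:dst}
\emph{(See \cite[Section~14]{Kechris}.)}
The analytic subsets of Polish spaces include the Borel sets, and are stable under
countable unions, countable intersections, and continuous images and preimages. Every
nonempty analytic set is a continuous image of $\II:=\RR\setminus\mathbb Q$. Some
coanalytic subset of $\RR$ is not Borel.
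\end{fact}

We begin with the necessary conditions. The first part of the next proof is a standard
weak convergence argument, of the kind used in \cite{BCP}.

\begin{theorem}\label{t:nec}
Let $A,B\colon X\To X$ be maximal monotone, and put $G:=G_{A,B}$. Then $\icr G$ is
coanalytic. If $\icr{[\conv G]}\neq\varnothing$ and $\aff G$ is not closed, then $G$ is
thin.
\end{theorem}

\begin{proof}
Let $G_n$ be the part of $G$ obtained from points of $\gra A$ of norm at most $n$.
Suppose that $(p_k,p_k^*)=(a_k-b_k,a_k^*+b_k^*)\in G_n$ converges to $(p,p^*)$. Along a
subsequence, $(a_k,a_k^*)$ and $(b_k,b_k^*)$ converge weakly to some $(a,a^*)$ and
$(b,b^*)$, and
\[
\scal{a_k}{a_k^*}+\scal{b_k}{b_k^*}=\scal{p_k}{a_k^*}+\scal{b_k}{p_k^*}
\to\scal{p}{a^*}+\scal{b}{p^*}=\scal{a}{a^*}+\scal{b}{b^*}.
\]
Weak lower semicontinuity gives
$F_A(a,a^*)+F_B(b,b^*)\leq\scal{a}{a^*}+\scal{b}{b^*}$, so $(p,p^*)\in G_n$ by
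Fact~\ref{f:fitz}. Thus $G$ is an $F_\sigma$ set, and $\aff(G-G)$ is analytic. Now
\[
z\notin\icr G\iff
\exists w\in\aff(G-G)\ \ \forall n\in\NN\ \ \exists t\in[0,1/n]:\ z+tw\notin G,
\]
so $\icr G$ is coanalytic by Fact~\ref{f:dst}.

Assume that $c\in\icr{[\conv G]}$ and that $\aff G$ is not closed. The set
$\Delta:=\dom F_A-\dom\widehat{F_B}$ contains $\conv G$. Write $c=c_1-c_2$ with
$c_1\in\dom F_A$ and $c_2\in\dom\widehat{F_B}$, and let $Q$ be the set of all
$q_1-q_2$ such that
\[
\|q_1\|,\|q_2\|\leq1,\quad F_A(c_1+q_1)\leq F_A(c_1)+1,\quad
\widehat{F_B}(c_2+q_2)\leq\widehat{F_B}(c_2)+1.
\]
Then $Q$ is weakly compact and convex, and $c+Q\subseteq\Delta$. By convexity, each
$z\in\Delta$ satisfies $t(z-c)\in Q$ for all small $t\geq0$. Put $W:=Q\cap(-Q)$ and
$Y:=\spa W=\bigcup_n nW$. The choice of $c$ gives
\begin{equation}\label{e:Y}
G-G\subseteq Y\quad\text{and}\quad G\subseteq c+Y.
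\end{equation}
If $Y$ were closed, Fact~\ref{f:yao} would give $c+W\subseteq\Delta\subseteq c+Y$.
Then $c\in\icc\Delta=\icc G$, and $\aff G$ would be closed. Hence $Y$ is not closed.
Normed by the gauge of $W$, it is a Banach space continuously embedded in $X\times X$.
An operator range of finite codimension is closed, so $Y$ has infinite codimension.

It follows that there is an orthonormal sequence $(w_n)$ in $X\times X$ with
$|\scal{\cdot}{w_n}|\leq1/n$ on $W$. Indeed, if $w_n$ could not be chosen, the
projection of $W$ onto $\{w_1,\dots,w_{n-1}\}^\perp$ would contain a ball of that
subspace, by the separation theorem, and $Y$ would have finite codimension. Write
$w_n=(u_n'-v_n',u_n'+v_n')$. Then $(u_n')$ and $(v_n')$ are weakly null,
$\|u_n'\|^2+\|v_n'\|^2=1/2$, and
\[
\scal{(x,x^*)}{w_n}=\scal{x+x^*}{u_n'}-\scal{x-x^*}{v_n'}.
\]

Let $M\colon X\to\gra A$ be the inverse of the homeomorphism in Fact~\ref{f:minty}. By
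\eqref{e:Y}, the closed sets $\menge{y}{M(y)-M(0)\in NW}$, $N\in\NN$, cover $X$. By
Baire's theorem, one of them contains a closed ball, say with centre $y_0$ and radius
$\delta>0$. For every unit vector $u$, Fact~\ref{f:minty} then gives
\[
2N/n\geq\scal{M(y_0+\delta u)-M(y_0)}{w_n}\geq\delta\scal{u}{u_n'}-\delta\|v_n'\|.
\]
So $\limsup(\|u_n'\|-\|v_n'\|)\leq0$. On $\gra(-B)$ the roles of $x+x^*$ and $x-x^*$
are exchanged, and the same argument gives $\limsup(\|v_n'\|-\|u_n'\|)\leq0$. Hence
both norms tend to $1/2$.

Since both sequences are weakly null, we can pass to a common subsequence for which the
Gram--Schmidt process gives orthonormal sequences $(u_n)$ and $(v_n)$ with
$\|u_n-2u_n'\|+\|v_n-2v_n'\|\to0$. The functionals
$\ell_n(x,x^*):=\scal{x+x^*}{u_n}-\scal{x-x^*}{v_n}$ tend to $0$ at $c$, and uniformly
on the bounded set $W$. By \eqref{e:Y}, $G$ is thin, with
$\varepsilon_n:=1/n+|\ell_n(c)|+\sup_W|\ell_n|$.
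\end{proof}

We turn to the construction. The following notation is fixed until the end of the proof
of Theorem~\ref{t:con}. Let $(e_i)_{i\in\NN}$ be an orthonormal basis of $X$, write
$x_i:=\scal{x}{e_i}$, and let $K$ be a bounded linear operator with
\begin{equation}\label{e:K}
Ke_i=\kappa_ie_i,\qquad 0<\kappa_i\leq1,\qquad\inf_i\kappa_i=0.
\end{equation}
Partition $\NN$ into sets $I_0,I_1,I_2,\dots$ with $\inf_{i\in I_k}\kappa_i=0$ for each
$k$. Let $X_k$ be the closed span of $\menge{e_i}{i\in I_k}$, and let $x^{(k)}$ be the
component of $x$ in $X_k$. Put
\[
V:=\ran K,\qquad E:=\bigcup_{n}(V+X_0+\dots+X_n).
\]
Note that $x\in V$ implies $x^{(k)}\in V$. Using coordinates, we regard $X\times X$ as
a subset of $\Omega:=\RR^\NN\times\RR^\NN$, which carries the product topology. On
bounded subsets of $X\times X$ this is the weak topology.

The first lemma removes a ray starting at each unwanted point. The idea of producing
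analytic sets through accessibility along lines is classical; see Nikodym
\cite{Nikodym}.

\begin{lemma}\label{l:D}
Let $S\subseteq X\times V$ be coanalytic in $X\times X$. Then there is a set
$D\subseteq X\times X$, which is $F_\sigma$ in $\Omega$, such that the following hold.
\begin{enumerate}
\item[\rm(i)] If $z\in S$ and $w\in X\times E$, then $z+tw\in D$ for all small
$t\geq0$.
\item[\rm(ii)] If $z\in(X\times E)\setminus S$, then there are $k\geq1$ and $h\in X_k$
such that $z+t(0,h)\notin D$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $V\neq X$, Fact~\ref{f:dst} gives a continuous map $\varphi$ from $\II$ onto
$(X\times X)\setminus S$. For $k\geq1$, the operator range $K(X_k)$ is not closed, so
we can choose $h_k,h_k'\in X_k$ linearly independent modulo $V$. With $\mathbb B$ the
closed unit ball of $X$, set
\begin{align*}
Q_k&:=\menge{(x,y)\in X\times X}{y^{(k)}\in K(\mathbb B)},\\
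N_k&:=\menge{\varphi(\alpha)+\lambda(0,h_k+\alpha h_k')}
{\alpha\in\II,\ \varphi(\alpha)\in Q_k,\ \lambda>0},\\
H_n&:=\menge{z\in X\times X}{\|z\|\leq n\text{ and }z\in Q_k\text{ for all }k>n},
\end{align*}
and $D:=\bigcup_nH_n\setminus\bigcup_kN_k$. Each $Q_k$ is weakly closed, each $H_n$ is
compact in $\Omega$, and $X\times E\subseteq\bigcup_nH_n$.

Since $N_k\cap Q_k=\varnothing$, only finitely many $N_k$ meet $H_n$. To see that $D$
is $F_\sigma$, it therefore suffices to show that $N_k\cap H_n$ is $G_\delta$ in $H_n$,
for the weak topology. Let $H$ be the set of points of $H_n$ of the form
\[
z=q+(0,\lambda h_k+\mu h_k'),\qquad q\in Q_k,\quad\lambda,\mu\in\RR.
\]
This representation is unique, and $\lambda,\mu$ are bounded on $H$ because
$\|\lambda h_k+\mu h_k'\|\leq n+1$. As $Q_k$ is weakly closed, it follows that $H$ is
weakly closed and that $q,\lambda,\mu$ are weakly continuous functions of $z\in H$. The
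conditions $\lambda>0$ and $\mu/\lambda\in\II$ define a $G_\delta$ subset of $H$. In
this subset, $N_k\cap H_n$ is given by the closed condition $q=\varphi(\mu/\lambda)$.
So it is $G_\delta$.

(i): Let $w=(x,y)$, and suppose that
$z+tw=\varphi(\alpha)+\lambda(0,h_k+\alpha h_k')$ as in the definition of $N_k$. Then
\[
ty^{(k)}\equiv\lambda(h_k+\alpha h_k')\pmod V.
\]
Hence $t\neq0$ and $y^{(k)}\notin V$, which leaves finitely many possible $k$. For each
of them, the congruence determines $\alpha$ and $\theta:=\lambda/t$ from $y$ alone. The
equation
\[
t\big(w-\theta(0,h_k+\alpha h_k')\big)=\varphi(\alpha)-z\neq0
\]
then determines $t$. Thus $z+tw\in D$ except for finitely many nonzero $t$.

(ii): Write $z=\varphi(\alpha)$, choose $k$ with $z\in Q_k$, and take
$h:=h_k+\alpha h_k'$.
\end{proof}

Neither of the two graph points determines the corresponding point of $G_{A,B}$. So
membership in $D$ has to be decided by pairs of tests, one on each graph. We obtain
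these from a decomposition of Whitney type \cite{Whitney}. Call
$r\colon\Omega\to[0,1]$ a \emph{test} if it is a Lipschitz function of finitely many
coordinates.

\begin{lemma}\label{l:test}
Let $\Gamma\subseteq\Omega\times\Omega$ be an $F_\sigma$ set. Then there are tests
$r_j,s_j$ $(j\geq1)$ such that the following hold.
\begin{enumerate}
\item[\rm(i)] If $(\omega,\omega')\in\Gamma$, then
$\max\{r_j(\omega),s_j(\omega')\}=1$ for all large $j$.
\item[\rm(ii)] If $(\omega,\omega')\notin\Gamma$, then $r_j(\omega)=s_j(\omega')=0$ for
infinitely many $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{box of order} $m\geq1$ is a subset $R$ of $\Omega\times\Omega=(\RR^\NN)^4$
obtained by confining each of the $4m$ coordinates of index at most $m$ to a closed
dyadic interval of length $2^{-m}$. We get $3R$ by tripling each of these intervals
about its centre. If $m\geq2$, then $R$ lies in a unique box $R^+$ of order $m-1$, and
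$3R\subseteq3R^+$.

Let $O\subseteq\Omega\times\Omega$ be open. Say that $R$ is \emph{selected for} $O$ if
$3R\subseteq O$, and either $R$ has order $1$ or $3R^+\not\subseteq O$. For $\xi\in O$
there is $m_0$ such that $3R\subseteq O$ whenever $\xi\in3R$ and $R$ has order at least
$m_0$. Among the boxes with $\xi\in R$ and $3R\subseteq O$, one of least order is
selected. So the selected boxes cover $O$. Also, a selected box with $\xi\in3R$ has
order at most $m_0$, so there are only finitely many such boxes. For $\xi\notin O$
there are none.

Write the complement of $\Gamma$ as the intersection of a decreasing sequence of open
sets $O_n$. List all pairs $(n,R)$ with $R$ selected for $O_n$, and let $R_j$ be the
box of the $j$th pair. A point outside $\Gamma$ lies in $R_j$ for infinitely many $j$.
A point of $\Gamma$ lies in $3R_j$ for only finitely many $j$. Each $R_j$ is a product
$R_j'\times R_j''$ of subsets of $\Omega$. Choose a test $r_j$ equal to $0$ on $R_j'$
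and to $1$ off $3R_j'$, and choose $s_j$ in the same way for $R_j''$. If the list is
finite, put $r_j=s_j=1$ for the remaining $j$.
\end{proof}

\begin{theorem}\label{t:con}
Let $K$ satisfy \eqref{e:K}, and let $S\subseteq X\times\ran K$ be nonempty and
coanalytic in $X\times X$. Then there are monotone Lipschitz maps $A,B\colon X\to X$
such that $\icr{G_{A,B}}=S$ and
\begin{equation}\label{e:empty}
\icr{[\dom F_1-\dom\widehat{F_2}]}=\varnothing
\quad\text{for all }F_1\in\mathcal F_A,\ F_2\in\mathcal F_B.
\end{equation}
\end{theorem}

\begin{proof}
Let $D$ be given by Lemma~\ref{l:D}. Let $r_j,s_j$ be given by Lemma~\ref{l:test} for
the $F_\sigma$ set
\[
\Gamma:=\menge{((a,a^*),(b,b^*))\in\Omega\times\Omega}{(a-b,a^*+b^*)\in D}.
\]
We shall perturb a fixed map in one coordinate for each $j$. The system $a-b=p$,
$Aa+Bb=p^*$ can then be solved coordinate by coordinate, and the tests control whether
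the solution is square summable.

\medskip
\emph{Step 1: the operators.}
For $k\geq1$, choose a basis vector $g_k\in X_k$ with $\|Kg_k\|\leq k^{-2}$. Let $P_k$
be the projection of $X_k$ onto the bounded closed convex set
$\menge{x\in X_k}{\|x\|\leq1}+[0,k]\,g_k$. Define
\[
\Theta x:=\sum_{k\geq1}\big(x^{(k)}-P_kx^{(k)}\big),\qquad T:=K+\Theta.
\]
For each $x$, only finitely many terms of the sum are nonzero. Each
$\mathrm{Id}-P_k$ is firmly nonexpansive, so
\[
d(x,y)^2:=\scal{x-y}{Tx-Ty}\geq\sum_i\kappa_i(x_i-y_i)^2+\|\Theta x-\Theta y\|^2.
\]
With $d(x,y)\geq0$, this gives
\begin{equation}\label{e:d}
|x_i-y_i|\leq\kappa_i^{-1/2}d(x,y),\qquad
\|Tx-Ty\|\leq2d(x,y).
\end{equation}
Also $d(x,y)\leq\sqrt2\,\|x-y\|$. Let $\sigma(t):=\min\{1,\max\{0,t\}\}$ and
\[
\psi_j(\rho,t):=3\rho\,\sigma(2^jt)-1\in[-1,2]\qquad(\rho\in[0,1],\ t\in\RR).
\]

Start from $A_0=B_0:=T$. Suppose that $A_{j-1}$ satisfies
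$\|A_{j-1}x-A_{j-1}y\|\leq3d(x,y)$, and likewise $B_{j-1}$. Put
$\rho_j(x):=r_j(x,A_{j-1}x)$ and $\rho_j'(x):=s_j(x,B_{j-1}x)$. By \eqref{e:d} and the
definition of a test, there is $c_j\geq0$ such that
\[
|\rho_j(x)-\rho_j(y)|\leq c_jd(x,y),\qquad|\rho_j'(x)-\rho_j'(y)|\leq c_jd(x,y).
\]
Choose $i_j\in I_0\setminus\{i_1,\dots,i_{j-1}\}$ so that none of
$r_1,s_1,\dots,r_j,s_j$ uses a coordinate of index $i_j$, and so that
$\gamma_j:=\kappa_{i_j}$ satisfies $3\sqrt{\gamma_j}\,(c_j+2^j)\leq2^{-j-1}$. Set
\[
A_jx:=A_{j-1}x+\gamma_j\psi_j(\rho_j(x),x_{i_j})\,e_{i_j},\qquad
B_jx:=B_{j-1}x+\gamma_j\psi_j(\rho_j'(x),x_{i_j})\,e_{i_j}.
\]
Let $\Psi_j:=A_j-A_{j-1}$. Then $\Psi_jx-\Psi_jy$ equals
\[
3\gamma_j\Big[\rho_j(x)\big(\sigma(2^jx_{i_j})-\sigma(2^jy_{i_j})\big)
+\big(\rho_j(x)-\rho_j(y)\big)\sigma(2^jy_{i_j})\Big]e_{i_j}.
\]
The product of the first term in the bracket with $x_{i_j}-y_{i_j}$ is nonnegative. So
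\eqref{e:d} and the choice of $\gamma_j$ give
\begin{equation}\label{e:pert}
\|\Psi_jx-\Psi_jy\|\leq2^{-j-1}d(x,y),\qquad
\scal{x-y}{\Psi_jx-\Psi_jy}\geq-2^{-j-1}d(x,y)^2.
\end{equation}
The same holds for $B_j-B_{j-1}$. Summing the first estimate over the steps done so far
shows that the induction can continue.

The maps $A_j$ and $B_j$ converge uniformly to maps $A$ and $B$. By \eqref{e:pert},
$\|Ax-Ay\|\leq3d(x,y)$ and $\scal{x-y}{Ax-Ay}\geq d(x,y)^2/2$, and likewise for $B$. So
both maps are Lipschitz and monotone, hence maximal monotone. Since
$\gamma_j\leq2^{-j-1}$,
\begin{equation}\label{e:close}
Ax-Tx\text{ and }Bx-Tx\text{ lie in the closed unit ball of }X_0.
\end{equation}
Let $J:=\{i_1,i_2,\dots\}$. The coordinates of $Ax$ and $Bx$ outside $J$ are those of
$Tx$. The tests $r_j,s_j$ use no index $i_l$ with $l\geq j$, and therefore
\begin{equation}\label{e:coord}
\begin{aligned}
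(Ax)_{i_j}&=\gamma_j\big(x_{i_j}+\psi_j(r_j(x,Ax),x_{i_j})\big),\\
(Bx)_{i_j}&=\gamma_j\big(x_{i_j}+\psi_j(s_j(x,Bx),x_{i_j})\big).
\end{aligned}
\end{equation}

\medskip
\emph{Step 2: restrictions on $G:=G_{A,B}$.}
Define the linear subspaces
\[
Z:=\Big\{\sum_j\gamma_jt_je_{i_j}\ \Big|\ (t_j)\in\ell^\infty\Big\},\qquad
L:=X\times\bigcup_n(V+Z+X_1+\dots+X_n).
\]
Then $G\subseteq L\subseteq X\times E$. For $z=(p,p^*)\in L$, put
$\eta_j(z):=p^*_{i_j}/\gamma_j$. This sequence is bounded, and it tends to $0$ when
$p^*\in V$. If $z=(a-b,a^*+b^*)$ with $a^*=Aa$ and $b^*=Bb$, then \eqref{e:coord} gives
\begin{equation}\label{e:eta}
\eta_j(z)=a_{i_j}+b_{i_j}+\psi_j(r_j(a,a^*),a_{i_j})+\psi_j(s_j(b,b^*),b_{i_j}).
\end{equation}
Here $a_{i_j},b_{i_j}\to0$, $\psi_j\geq-1$ and $\psi_j(0,\cdot)=-1$. By
Lemma~\ref{l:test}(ii), we conclude that
\begin{equation}\label{e:out}
\liminf_j\eta_j(z)\geq-2\ \text{ for }z\in G,\qquad
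\liminf_j\eta_j(z)=-2\ \text{ for }z\in G\setminus D.
\end{equation}

\medskip
\emph{Step 3: we show that}
\begin{equation}\label{e:in}
z\in L\cap D\ \text{ and }\ \limsup_j|\eta_j(z)|<1\quad\Rightarrow\quad z\in G.
\end{equation}
Let $z=(p,p^*)$ satisfy the hypotheses. Take $y\in X$ and $n$ with
$p^*\in Ky+Z+X_1+\dots+X_n$. Increasing $n$, we may assume that
$\|y^{(k)}\|,\|p^{(k)}\|\leq1$ for $k>n$. We first find sequences
$a,a^*,b,b^*\in\RR^\NN$ with $a-b=p$ and $a^*+b^*=p^*$.

On $I_0\setminus J$, and on $I_k$ for $k>n$, let $a$ agree with $(y+p)/2$ and $b$ with
$(y-p)/2$. For $1\leq k\leq n$, the map $\Phi x:=T(p^{(k)}+x)+Tx$ from $X_k$ to $X_k$
is continuous and monotone. As $P_k$ has bounded range,
$\scal{x}{\Phi x}\geq2\|x\|^2-C\|x\|$ for some $C$. By Fact~\ref{f:minty} we can choose
$b^{(k)}\in X_k$ with $\Phi b^{(k)}=(p^*)^{(k)}$, and we put
$a^{(k)}:=p^{(k)}+b^{(k)}$. The coordinates of $a$ and $b$ outside $J$ are now defined
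and square summable. Let $\bar a,\bar b\in X$ be their extensions by zero, and put
$a_i^*:=(T\bar a)_i$ and $b_i^*:=(T\bar b)_i$ for $i\notin J$. Since $\Theta$ vanishes
on $X_0$ and on the unit ball of each $X_k$, we have $a_i^*+b_i^*=p_i^*$ for all
$i\notin J$.

Next we treat $i_1,i_2,\dots$ in this order. When we reach $i_j$, the numbers
$r_j(a,a^*)$ and $s_j(b,b^*)$ are already determined. Since $\psi_j$ is bounded and
continuous, the intermediate value theorem gives $a_{i_j},b_{i_j}$ that satisfy
$a_{i_j}-b_{i_j}=p_{i_j}$ and \eqref{e:eta}. Put
\[
a^*_{i_j}:=\gamma_j\big(a_{i_j}+\psi_j(r_j(a,a^*),a_{i_j})\big),\qquad
b^*_{i_j}:=\gamma_j\big(b_{i_j}+\psi_j(s_j(b,b^*),b_{i_j})\big).
\]
In the end, $(a-b,a^*+b^*)=z\in D$.

By Lemma~\ref{l:test}(i), for all large $j$ we have $r_j(a,a^*)+s_j(b,b^*)\geq1$, and
also $|\eta_j(z)|<1$. Consider such a $j$. If $a_{i_j},b_{i_j}\leq0$, the right side of
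\eqref{e:eta} is at most $-2$. If $a_{i_j},b_{i_j}\geq2^{-j}$, it is at least $1$. Both
cases are impossible, so
\[
|a_{i_j}|,\,|b_{i_j}|\leq|p_{i_j}|+2^{-j}.
\]
Hence $a,b\in X$. Outside $J$, the sequence $a^*$ agrees with $Ta$, and so with $Aa$.
By \eqref{e:coord} and induction on $j$, it agrees with $Aa$ at each $i_j$ too. In the
same way $b^*=Bb$, and \eqref{e:in} follows.

\medskip
\emph{Step 4: $\icr G=S$.}
Let $z\in S$ and $w\in L$. Since $\eta_j(z)\to0$, Lemma~\ref{l:D}(i) and \eqref{e:in}
show that $z+tw\in G$ for all small $t\geq0$. As $S\neq\varnothing$ and $G\subseteq L$,
this proves that $\aff(G-G)=L$ and $S\subseteq\icr G$.

Now let $z\in G\setminus S$. By \eqref{e:out} there are two cases.

Case 1: $\liminf_j\eta_j(z)=-2$. Take $w:=(0,-\sum_j\gamma_je_{i_j})\in L$. Then
$\liminf_j\eta_j(z+tw)=-2-t$, so $z+tw\notin G$ for all $t>0$.

Case 2: $\liminf_j\eta_j(z)>-2$. Take $w:=(0,h)\in L$, with $h$ as in
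Lemma~\ref{l:D}(ii). For $t>0$ we have $z+tw\notin D$, and $\eta_j(z+tw)=\eta_j(z)$
because $h\perp X_0$. By \eqref{e:out}, $z+tw\notin G$.

In both cases $z\notin\icr G$.

\medskip
\emph{Step 5: proof of \eqref{e:empty}.}
Fix $F_1\in\mathcal F_A$ and $F_2\in\mathcal F_B$, and put
$\Delta:=\dom F_1-\dom\widehat{F_2}$. We have $T(kg_k)=kKg_k$. So \eqref{e:close} gives
$\|A(kg_k)\|\leq2$ and $\scal{kg_k}{A(kg_k)}\leq1$. Since $F_1\geq F_A$,
\[
k\scal{g_k}{x^*}\leq F_1(x,x^*)+2\|x\|+1.
\]
The same estimate holds for $F_2$. Adding the two, we get
\begin{equation}\label{e:side}
\sup_k\,k\scal{g_k}{p^*}<+\infty\quad\text{for every }(p,p^*)\in\Delta.
\end{equation}

Let $z=(p,p^*)\in\Delta$. Choose $k_1<k_2<\cdots$ with $k_l\geq4^l$ and
$|\scal{g_{k_l}}{p^*}|\leq4^{-l}$. We have $T(-2g_k)=-g_k-2Kg_k$. By \eqref{e:close},
the points $m_k:=(-2g_k,A(-2g_k))$ are bounded and lie in the closed convex set
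$\{F_1\leq8\}$. Hence
\[
z'=(q,q^*):=\sum_{l\geq1}2^{-l}m_{k_l}-(0,-B0)\in\Delta,
\]
and \eqref{e:close} shows that $\scal{g_{k_l}}{q^*}\leq-2^{-l}$. For every $t>0$,
\[
k_l\scal{g_{k_l}}{p^*+t(p^*-q^*)}\geq k_l\big(t2^{-l}-(1+t)4^{-l}\big)\to+\infty.
\]
By \eqref{e:side}, $z+t(z-z')\notin\Delta$. Thus $z\notin\icr\Delta$.
\end{proof}

We can now characterize the intrinsic cores that \eqref{e:yao} leaves out.

\begin{theorem}\label{t:main}
Let $X$ be a separable infinite-dimensional real Hilbert space, and let
$S\subseteq X\times X$ be nonempty. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] There are maximal monotone $A,B\colon X\To X$ such that
$S=\icr{[\gra A-\gra(-B)]}$ and $\aff[\gra A-\gra(-B)]$ is not closed.
\item[\rm(ii)] $S$ is coanalytic and thin.
\item[\rm(iii)] There are maximal monotone $A,B\colon X\To X$ such that
$S=\icr{[\gra A-\gra(-B)]}$ and $\icr{[\dom F_1-\dom\widehat{F_2}]}=\varnothing$ for
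all $F_1\in\mathcal F_A$ and $F_2\in\mathcal F_B$.
\end{enumerate}
If {\rm(ii)} holds with $u_n=v_n$ in Definition~\ref{d:thin}, then $A$ and $B$ in
{\rm(iii)} can be taken single-valued, everywhere defined and Lipschitz.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Since $S\subseteq\icr{[\conv G_{A,B}]}$ and $S\subseteq G_{A,B}$,
this follows from Theorem~\ref{t:nec}.

(ii)$\Rightarrow$(iii): Pass to a subsequence in Definition~\ref{d:thin} so that
$\sum_n\varepsilon_n\leq1$, and so that both orthonormal sequences have
infinite-dimensional orthogonal complements. There is then an orthogonal operator $U$
on $X$ with $Uv_n=u_n$ for all $n$. If $u_n=v_n$ for all $n$, take $U=\mathrm{Id}$.
Define $\mathcal U(x,x^*):=(y,y^*)$ by
\[
y+y^*=x+x^*,\qquad y-y^*=U(x-x^*).
\]
This is a linear isometry of $X\times X$ onto itself. It preserves the duality product,
because $4\scal{x}{x^*}=\|x+x^*\|^2-\|x-x^*\|^2$. For $(x,x^*)\in S$,
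\[
2\scal{y^*}{u_n}=\scal{x+x^*}{u_n}-\scal{x-x^*}{v_n}=O(\varepsilon_n).
\]
Extend $(u_n)$ to an orthonormal basis. Let $Ku_n:=\sqrt{\varepsilon_n}\,u_n$, and let
$K$ fix the other basis vectors. Then \eqref{e:K} holds. Since
$\sum_n\scal{y^*}{u_n}^2/\varepsilon_n<+\infty$ for $(y,y^*)\in\mathcal U(S)$, we have
$\mathcal U(S)\subseteq X\times\ran K$.

Let $A',B'$ be the maps given by Theorem~\ref{t:con} for $\mathcal U(S)$, and define
$A,B$ by
\[
\gra A:=\mathcal U^{-1}(\gra A'),\qquad\gra(-B):=\mathcal U^{-1}(\gra(-B')).
\]
Since $\mathcal U$ is a linear bijection preserving the duality product, $A$ and $B$
are maximal monotone. Also $G_{A,B}=\mathcal U^{-1}(G_{A',B'})$, so
$\icr{G_{A,B}}=S$. If $F_1\in\mathcal F_A$ and $F_2\in\mathcal F_B$, then
$F_1\circ\mathcal U^{-1}\in\mathcal F_{A'}$, and
$\widehat{F_2}\circ\mathcal U^{-1}=\widehat{F}$ for some $F\in\mathcal F_{B'}$. So
\eqref{e:empty} passes from $A',B'$ to $A,B$. When $U=\mathrm{Id}$ we have $A=A'$ and
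$B=B'$, which gives the last assertion.

(iii)$\Rightarrow$(i): If $\aff G_{A,B}$ were closed, then \eqref{e:yao} would give
$S=\icc{[\dom F_A-\dom\widehat{F_B}]}=\varnothing$.
\end{proof}

\begin{corollary}\label{c:ex}
Let $S\subseteq X\times X$ be nonempty and coanalytic. Assume that $S$ lies in
$X\times\{0\}$ or in a $\sigma$-compact set. Then there are monotone Lipschitz maps
$A,B\colon X\to X$ with
\[
\icr{G_{A,B}}=S,\qquad\icr{[\conv G_{A,B}]}\neq\varnothing,\qquad
\icr{[\dom F_A-\dom\widehat{F_B}]}=\varnothing.
\]
In particular, \eqref{e:impl} is false with ${}^{i}$ in place of ${}^{ic}$, and
$\icr{G_{A,B}}$ can be any nonempty compact set, any nonempty countable set, or a
non-Borel subset of a line.
\end{corollary}

\begin{proof}
Take any orthonormal sequence $u_n=v_n$. The set $X\times\{0\}$ is thin with
$\varepsilon_n:=1/n$. A $\sigma$-compact set lies in the span of a single compact set
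$Q$, obtained by shrinking its compact pieces towards $0$. This span is thin with
$\varepsilon_n:=1/n+\max_{(x,x^*)\in Q}|\scal{x^*}{u_n}|$. Now apply
Theorem~\ref{t:main} and Fact~\ref{f:dst}.
\end{proof}

\begin{corollary}
Let $A,B\colon X\To X$ be maximal monotone. Assume that $G_{A,B}$ is not thin and that
$\icr{[\conv G_{A,B}]}\neq\varnothing$. Then $\aff G_{A,B}$ is closed and
\[
\icr{G_{A,B}}=\icr{[\conv G_{A,B}]}=\icr{[\dom F_A-\dom\widehat{F_B}]}.
\]
\end{corollary}

\begin{proof}
The affine hull is closed by Theorem~\ref{t:nec}. So the three sets in \eqref{e:yao}
are nonempty, and each equals the corresponding intrinsic core.
\end{proof}

\begin{remark}
The converse of \eqref{e:impl} also fails for ${}^{i}$, for a simpler reason. Take
$B=0$ and $(Ax)_i:=2^{-i}\sigma(x_i-1)$, with $\sigma$ as in Step~1, and let
$C:=\menge{y\in X}{0\leq y_i\leq2^{-i}\text{ for all }i}$. The range of $A$ consists of
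the finitely supported points of $C$. So $G_{A,B}=X\times\ran A$ is convex and has
empty intrinsic core. For $y\in C$ and $a\in X$ we have
$a_i(y_i-(Aa)_i)\leq2^{1-i}$, so $X\times C\subseteq\dom F_A$. Taking $a=te_i$ and
letting $t\to\pm\infty$ gives the reverse inclusion. Hence
$\dom F_A-\dom\widehat{F_B}=X\times C$, and the intrinsic core of this set contains
$(0,\sum_i2^{-i-1}e_i)$.
\end{remark}

\end{document}
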